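# Linear convergence of adaptive direct search on every subanalytic blackbox

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct search methods are intended for nonsmooth or discontinuous objective functions, and for constraints that only report whether a point is feasible. Their known linear rates of convergence rely on smoothness, convexity or homogeneity, and therefore exclude most of these problems.

This work constructs one deterministic instance of Adaptive Direct Search (ADS) that converges linearly to the essential global infimum of every bounded subanalytic problem. The instance has no problem-dependent parameter and uses the blackbox only to compare points. No continuity, convexity, growth condition or constraint qualification is assumed: the solution may be degenerate, nonisolated, on a discontinuity, or at the tip of a cusp formed by hidden constraints. A lower bound shows that no method is superlinear on this class, and that the result does not extend to all o-minimal structures.

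**Keywords.** Derivative-free optimization; blackbox optimization; adaptive direct search; hidden constraints; linear convergence; subanalytic functions.

**AMS subject classifications.** 90C30, 90C56, 32B20.

## 1 Introduction

This work considers the constrained optimization problem
$$
\min_{x\in\Omega} f(x), \tag{1}
$$
where $\Omega\subseteq\mathbb R^n$ and $f:\Omega\to\mathbb R\cup\{\infty\}$ are given by a simulation. The simulation may contain branches that make $f$ discontinuous, and it may fail outside $\Omega$ without measuring the violation. An algorithm then sees only the extreme barrier function $f_\Omega$, equal to $f$ on $\Omega$ and to $\infty$ elsewhere.

Directional Direct Search (DDS) methods are designed for this setting. Mesh Adaptive Direct Search (MADS) [2] accepts any improvement but confines trial points to a mesh. Adaptive Direct Search (ADS), introduced by Audet, Denorme, Diouane, Le Digabel and Tribes [3] and extended in [4], accepts any improvement and needs no mesh. Both yield Clarke–Jahn stationarity when $f$ is locally Lipschitz, the hypertangent cone is nonempty and the refining directions are dense. These results give no rate of convergence, and neither do the analyses for discontinuous functions [1, 19].

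Linear rates are known in more regular settings. They hold for direct search on smooth, locally or globally strongly convex functions [9, 10]. They hold for the $(1+1)$ evolution strategy on a class of positively homogeneous functions [5] and on smooth functions satisfying the Polyak–Łojasiewicz inequality [20]. Random-walk methods attain them on quasiconvex problems with a membership oracle [6]. For nonsmooth nonconvex functions, fast local rates have been obtained from derivative information: nearly linear for generic Lipschitz semialgebraic functions [8], and superlinear for sharp semismooth [7] or max-type functions [12, 14]. None of these results covers general discontinuities or nonconvex hidden constraints.

This paper shows that subanalyticity alone suffices. Theorem 4.9 states that a single instance of ADS, which only compares values of $f_\Omega$, satisfies
$$
f(x^k)\le f^*+C\beta^k
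$$
on every bounded subanalytic problem. Here $f^*$ is the essential infimum, and $C$ and $\beta<1$ depend on the problem. Thus the $O(\log(1/\varepsilon))$ cost of one-dimensional bisection extends to the whole class. To the author's knowledge, such a rate was not previously known for comparison-based methods even on continuous nonconvex subanalytic functions.

The method identifies a polynomial arc along which $f_\Omega$ tends to $f^*$. Bisections near an approximate arc locate boundaries of sublevel sets. Extrapolating these measurements gives analytic equations for the coefficients of the arc, and the nesting of sublevel sets forces the equations to be nontrivial. Three ingredients are borrowed. Richardson extrapolation of Puiseux series is used as in the power-series endgame of homotopy continuation [16]. Singular equations are regularized by differentiation, as in deflation [15]. Unknown discrete parameters are removed by time sharing, as in Levin's universal search [13].

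Section 2 recalls ADS, defines the problem class and gives the lower bound. Section 3 presents the search step, Section 4 proves the linear rate, and Section 5 discusses its scope.

## 2 DDS methods and subanalytic blackboxes

### 2.1 Adaptive direct search

ADS [3] starts from a point $x^0$ with $f_\Omega(x^0)<\infty$. At iteration $k$, its *punctured space* consists of the points at distance at least $\delta^k$ from all visited points. The search step evaluates a finite set $\mathbb S^k$, which may lie anywhere in $\mathbb R^n$. An improving search point in the punctured space becomes the next incumbent. An improving search point outside it becomes the poll center, and is the next incumbent unless the poll finds a better point. Consequently, if $\mathbb S^k=\{y^k\}$, then
$$
f(x^{k+1})\le\min\{f(x^k),\,f_\Omega(y^k)\}. \tag{2}
$$
The analysis uses only (2) and the free choice of $y^k$. Sufficient-decrease methods lack the first property, and mesh-based methods lack the second.

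### 2.2 Subanalytic blackboxes

Throughout, *subanalytic* means globally subanalytic [11, 18]. The class contains semialgebraic functions and restrictions of analytic functions to compact balls. It is closed under composition, maxima, case distinctions and partial minimization.

**Assumption 1.** The set $\{(x,f(x)) : x\in\Omega,\ f(x)\le f(x^0)\}$ is bounded and subanalytic.

Under this assumption, the function
$$
F:=\min\{f_\Omega,\ f(x^0)\}
$$
is bounded and subanalytic on $\mathbb R^n$. The inequality $F(x)<F(y)$ holds exactly when $f_\Omega(x)<f_\Omega(y)$ and $f_\Omega(x)<f(x^0)$, so comparisons suffice to test it.

**Definition 2.1.** The *essential infimum* of (1) is
$$
f^*:=\inf\{\lambda:\ \{F<\lambda\}\text{ has positive Lebesgue measure}\}.
$$

If $\Omega$ is the closure of its interior and $f$ is continuous on $\Omega$, then $f^*$ is the minimum in (1). In general, null sets must be disregarded, since no method can be guaranteed to detect that $f$ was lowered at one point.

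The following standard facts are used [11, 18].

- **(S1)** Sets and functions defined from subanalytic ones by first-order formulas are subanalytic. Every subanalytic family of nonempty sets has a subanalytic selection.
- **(S2)** Finitely many subanalytic sets admit a compatible cell decomposition. In particular, a subanalytic subset of $\mathbb R$ is a finite union of points and intervals. For a subanalytic set, having empty interior, being nowhere dense and having measure zero are equivalent. Such a set is called *thin*. The boundary of a subanalytic set is thin.
- **(S3)** Near $0$, a subanalytic function of $t>0$ is a convergent series in some root $t^{1/q}$, with finitely many negative powers. If it is positive, it is at least $t^N$ for some $N$ and all small $t$. If it tends to zero, it is $O(t^b)$ for some $b>0$.
- **(S4)** (Puiseux's theorem with parameters [17]; see also [18, Section 1.8].) Let $W$ be open and subanalytic, and let $g$ be bounded and subanalytic on $(0,t_0)\times W$. There is an integer $q\ge1$ such that, for every $w_0\in W$ outside a thin set, $(\sigma,w)\mapsto g(\sigma^q,w)$ extends analytically from $\sigma>0$ to a neighborhood of $(0,w_0)$.

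A property holds at *generic* points if it holds outside a thin set. Every nonempty open set contains generic rational points. By Fubini's theorem, a subanalytic subset of a product is thin if and only if its fibers over generic points of one factor are thin.

### 2.3 Limitations on the rate of convergence

A planar example shows what can be expected. Let $\psi$ be an increasing homeomorphism of $[0,1]$. For $a\in[0,1]$, consider
$$
f(x)=x_1,\qquad \Omega_a=\{x\in\mathbb R^2:\ 0\le x_1\le1,\ |x_2-a|\le\psi(x_1)\},\qquad x^0=(1,0).
$$
The optimal value is $0$. The next result is a counting argument.

**Proposition 2.2.** *Consider any deterministic or randomized method with access to the values of $f_{\Omega_a}$, and let $f_N$ be its best value after $N$ evaluations. For almost every $a$, almost surely, $\psi(f_N)>3^{-N}$ for all large $N$.*

*Proof.* Fix the random seed. At a given trial point $x$, the blackbox returns either $x_1$ or $\infty$. As $a$ varies, the first $N$ trial points therefore range over at most $2^N$ points. A point with $\psi(x_1)\le3^{-N}$ is feasible only for $a$ in an interval of length at most $2\cdot3^{-N}$. Hence $\psi(f_N)\le3^{-N}$ on a set of parameters of measure at most $2(2/3)^N$. The Borel–Cantelli lemma and Fubini's theorem conclude the proof. ∎

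For $\psi(t)=t^m$, Assumption 1 holds and $f_N>3^{-N/m}$. A linear rate is therefore the best possible, and its ratio must depend on the problem. For $\psi(t)=e^{1-1/t}$, the problem is definable in the o-minimal structure $\mathbb R_{\exp}$, and $f_N>1/(1+N\ln3)$. Subanalyticity thus cannot be weakened to o-minimality.

## 3 ADS with a bisection search

An example explains the search step. Let $f(x)=x_1$ on the cusp
$$
\{x:\ x_1\ge a,\ |x_2-\varphi(x_1)|\le(x_1-a)^m\},
$$
where $a$ and the analytic function $\varphi$ are unknown. Suppose that $a$ and the Taylor coefficients of $\varphi$ at $a$, up to order $m$, are known within $r$. At a distance of order $t=r^{1/(m+1)}$ from the tip, the cusp has width of order $t^m$, while the predicted center line has error $O(t^{m+1})$. The predicted points are therefore feasible.

Starting from these points, $O(\log(1/r))$ bisection steps locate both edges to any fixed power of $r$. Extrapolation from a fixed number of abscissas then gives the same data within $r^2$. The number of correct digits doubles at a cost proportional to that number, which is a linear rate.

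### 3.1 Routines and threads

The following definition describes computations of this kind.

**Definition 3.1.** A *routine* takes a real vector $z$ and a radius $r\in(0,1)$, executes a fixed finite list of instructions, and returns some of their results. The operands are inputs, rational constants or earlier results. Each instruction is one of the following.

1. An arithmetic operation, where division by zero returns zero.
2. The computation of $r^b$, for a fixed $b\in\mathbb Q$.
3. A *bisection*, with a fixed rational $M>0$. Its operands are a point $y\in\mathbb R^n$, the coefficients of a polynomial curve $x(\cdot)$ in $\mathbb R^n$, and two numbers $s_{\rm in},s_{\rm out}$. It repeats the following step $\lceil M\log_2(1/r)\rceil$ times: the midpoint $s$ of $s_{\rm in}$ and $s_{\rm out}$ replaces $s_{\rm in}$ if $F(x(s))<F(y)$, and replaces $s_{\rm out}$ otherwise. The result is $s_{\rm in}$.

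There are countably many routines, and each uses $O(\log(1/r))$ evaluations for $r\le1/2$. A routine may call another at radius $r$ or $r^{1/2}$ by copying its instructions.

**Definition 3.2.** A *thread* consists of a rational vector $z^0$, a rational $r_0\in(0,1/2]$, a routine $R$ whose output has the dimension of $z^0$, and a routine $E$ with output in $\mathbb R^n$ and no bisection. Its stage $j=0,1,\dots$ evaluates the blackbox at $E(z^j,r_j)$ and then computes
$$
z^{j+1}=R(z^j,r_j),\qquad r_{j+1}=r_j^2 .
$$

### 3.2 The search step

Fix an enumeration $T_0,T_1,\dots$ of all threads. It depends only on $n$. Fix also any poll rule that uses a bounded number of directions, chosen without reference to function values.

**Algorithm 1: ADS with a bisection search.**

For $k=0,1,2,\dots$

1. **Search step.** Let $2^\ell$ be the largest power of two dividing $k+1$. Resume $T_\ell$ until it requests an evaluation, at a point $y^k$. Perform the ADS search step with $\mathbb S^k=\{y^k\}$, and suspend $T_\ell$.
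2. **Poll step.** Unless the search is successful, perform the ADS poll step.
3. **Update step.** Perform the ADS update step.

Each iteration uses a bounded number of evaluations and comparisons. As an instance of ADS, the algorithm retains the guarantees of [3].

## 4 Theoretical analysis

The goal is to show that some thread converges linearly. Sections 4.1 to 4.4 suppose that Assumption 1 holds and that
$$
\{F\le f^*\}\ \text{is thin}. \tag{3}
$$
This implies $f^*<f(x^0)$. The case where (3) fails is treated in the proof of Theorem 4.9.

### 4.1 Optimal arcs

For an integer $K\ge1$, let $d=nK$, and identify $\theta\in\mathbb R^d$ with the coefficients of a polynomial curve $\gamma_\theta:\mathbb R\to\mathbb R^n$ of degree less than $K$. By (S1) and (S3), the limit
$$
\Lambda(\theta,u):=\lim_{t\searrow0}F\big(\gamma_\theta(t)+t^Ku\big),\qquad u\in\mathbb R^n,
$$
exists and is subanalytic. The first lemma provides a tube along which $F$ tends to $f^*$. Its coefficients are determined up to finitely many choices once some of them are fixed at rational values.

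**Lemma 4.1.** *There exist $K\ge1$, $\theta^*\in\mathbb R^d$, $I_0\subseteq\{1,\dots,d\}$, an open ball $U\subset\mathbb R^n$ and $\mu>0$ with the following properties.*

1. *The coordinate $\theta_i^*$ is rational for every $i\notin I_0$.*
2. *Among the vectors $\theta$ that agree with $\theta^*$ outside $I_0$, all but finitely many satisfy $\Lambda(\theta,u)>f^*$ for generic $u$.*
3. *For all small $t>0$ and all $u,u'\in U$,*
$$
f^*<F\big(\gamma_{\theta^*}(t)+t^Ku\big)<F\big(\gamma_{\theta^*}(2t)+(2t)^Ku'\big)\le f^*+t^\mu .
$$

*Proof.* For small $\varepsilon>0$, the set $\{f^*<F<f^*+\varepsilon\}$ is bounded, and by (3) it is not thin. By (S1), it contains a ball whose center $x(\varepsilon)$ and radius $\varrho(\varepsilon)>0$ are subanalytic in $\varepsilon$. By (S3), there are integers $q$ and $K$ such that $x(t^q)$ is a convergent power series and $\varrho(t^q)\ge t^{K-1}$ for small $t$.

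If $\theta$ collects the first $K$ coefficients of this series, then $\gamma_\theta(t)+t^Ku=x(t^q)+O(t^K)$. Hence $\Lambda(\theta,u)=f^*$ for every $u$, and the subanalytic set
$$
\Theta:=\{\theta:\ \{u:\Lambda(\theta,u)\le f^*\}\text{ is not thin}\}
$$
is nonempty.

Choose $\theta^*\in\Theta$ with as few irrational coordinates as possible, and let $I_0$ index them. Suppose that infinitely many points of $\Theta$ agree with $\theta^*$ outside $I_0$. Some coordinate in $I_0$ then takes infinitely many values on these points. By (S2) it takes a rational value, contradicting the choice of $\theta^*$. This proves items 1 and 2.

Apply (S4) at a generic interior point of $\{u:\Lambda(\theta^*,u)\le f^*\}$. With a new integer $q$ and $t=\sigma^q$, it gives locally an analytic function
$$
H(\sigma,u)=F\big(\gamma_{\theta^*}(t)+t^Ku\big)-f^*
$$
with $H(0,\cdot)\le0$. By (3), $H(\sigma,\cdot)>0$ almost everywhere for each $\sigma>0$. Therefore $H=\sigma^m\tilde H$, where $m\ge1$ and $\tilde H(0,\cdot)$ is nonnegative and not identically zero.

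Choose $U$ and $\sigma_0>0$ so that the values of $\tilde H$ on $[0,\sigma_0]\times U$ are positive and differ by a factor less than $2^{m/q}$. Doubling $t$ multiplies $\sigma^m$ by $2^{m/q}$, so item 3 holds with $\mu=m/(2q)$. ∎

### 4.2 Accessible functions

The thread will store an approximation $z=(\theta,\xi)$ of a vector $z^*=(\theta^*,\xi^*)$. The components of $\xi^*$, called *seeds*, are finitely many real numbers used to initialize bisections. They are introduced in Section 4.4. A *germ* means a germ of a real analytic function of $\theta$ at $\theta^*$.

**Definition 4.2.** A germ $h$ is *accessible at $z^*$* if, for every $p\in\mathbb N$, some routine returns $h(\theta)+O(r^p)$ as $r\searrow0$, uniformly over the inputs $z=(\theta,\xi)$ with $\|z-z^*\|\le r$. A map is accessible if its components are.

Coordinates of $\theta$ and rational constants are accessible. Appending seeds preserves accessibility. The next lemma gives the other closure properties. Its second item avoids nested bisections, which would destroy the linear rate.

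**Lemma 4.3.** *Fix $z^*$.*

1. *Accessible germs are closed under sums, products, partial derivatives, and division by accessible germs that do not vanish at $\theta^*$.*
2. *If $h$ is accessible, $b>0$ and $p\in\mathbb N$, then some routine returns the coefficients of a polynomial that equals $h(\theta')+O(r^p)$ simultaneously for all $\|\theta'-\theta\|\le r^b$.*
3. *If $h$ and $\Psi$ are accessible and $\Psi(\theta^*)=\theta^*$, then $h\circ\Psi$ is accessible.*
4. *Let $h$ be accessible, with $h(\theta^*)=0$ and $\partial_jh(\theta^*)\ne0$. Let $\pi(\theta)$ be the zero of $h$ near $\theta^*$ that differs from $\theta$ only in coordinate $j$. Then $\pi$ is accessible.*

*Proof.* The arithmetic operations are immediate. To approximate $\partial_jh(\theta)$, use a forward difference with step $r^p$, where $p\ge1$. Both inputs are within $r^{1/2}$ of $z^*$ for small $r$. A routine of order $4p$ at radius $r^{1/2}$ gives both values within $O(r^{2p})$, so the total error is $O(r^p)$.

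For item 2, compute the Taylor coefficients of $h$ at $\theta$ up to degree $\lceil p/b\rceil$, each within $O(r^p)$. For item 3, evaluate this polynomial, with $b=1/2$, at the computed value of $\Psi(\theta)$, which is within $O(r)$ of $\theta$.

For item 4, $\pi$ is analytic by the implicit function theorem. The Newton map
$$
\mathcal N(\theta)=\theta-\frac{h(\theta)}{\partial_jh(\theta)}\,e_j
$$
is accessible and fixes $\theta^*$. Its $m$th iterate is accessible by item 3, and it differs from $\pi(\theta)$ by $O(\|\theta-\theta^*\|^{2^m})$. Take $2^m\ge p$. ∎

The unknown coordinates of $\theta^*$ will be eliminated one at a time. The following notion records the progress.

**Definition 4.4.** For $I\subseteq I_0$, a *reduction to $I$* is an analytic map $\Phi$ from a neighborhood of $\theta^*$ to $\mathbb R^d$ that depends only on the coordinates in $I$ and satisfies
$$
\Phi(\theta^*)=\theta^*,\qquad \Phi(\theta)_i=\theta_i\ \ (i\in I),\qquad \Phi(\theta)_i=\theta_i^*\ \ (i\notin I_0).
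$$

### 4.3 Walls

Let $\Phi$ be a reduction to a nonempty set $I$, and let $v=e_i$ for some $i\in I$. For $u,u'\in U$, define
$$
X(t,\theta)=\gamma_{\Phi(\theta)}(t)+t^Ku,\qquad Y(t,\theta)=\gamma_{\Phi(\theta)}(2t)+(2t)^Ku',
$$
$$
P(t,s,\theta)=\big(X(t,\theta+sv),\ Y(t,\theta)\big).
$$
Here $t\in(0,1)$, and $(s,\theta)$ ranges over a small compact box around $(0,\theta^*)$, so that $P$ is subanalytic.

At $(s,\theta)=(0,\theta^*)$ and for small $t$, the first point of the pair $P$ is better than the second. The next lemma shows that the comparison switches on each side of $s=0$, at positions called *walls*, and that it is stable away from them.

**Lemma 4.5.** *There exist rational $u,u'\in U$, integers $N,\nu\ge1$, a number $t_0\in(0,1)$, a closed ball $W\subset\mathbb R^d$, and continuous subanalytic functions $\zeta^+,\zeta^-$ on $(0,t_0]\times W$ with the following properties.*

1. *The values $\zeta^\pm(t,w)$ depend on $w$ only through its coordinates in $I$, and tend to $0$ uniformly as $t\searrow0$.*
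2. *Fix a sign. Let $w\in W$, $0<\eta\le t\le t_0$ and $\eta\le|s-\zeta^\pm(t,w)|\le t^\nu$. Every pair $(x,y)$ at distance less than $\eta^\nu$ from $P(t,s,\theta^*+t^Nw)$ satisfies*
$$
F(x)<F(y)\iff\pm\big(s-\zeta^\pm(t,w)\big)<0. \tag{4}
$$

*Proof.* Let $\mathcal A=\{(x,y):F(x)<F(y)\}$. Its boundary $B$ is closed and thin. For fixed $(t,s,\theta)$, the map $(u,u')\mapsto P(t,s,\theta)$ is an affine bijection. By Fubini's theorem, for generic $(u,u')$ the three sets
$$
\{t:P(t,0,\theta^*)\in B\},\quad\{(t,s):P(t,s,\theta^*)\in B\},\quad\{(t,s,\theta):P(t,s,\theta)\in B\} \tag{5}
$$
are thin.

The points $\Phi(\theta^*+sv)$ are pairwise distinct and agree with $\theta^*$ outside $I_0$. By Lemma 4.1(2) and Fubini's theorem, generic $u$ satisfies
$$
\Lambda(\Phi(\theta^*+sv),u)>f^*\quad\text{for all but finitely many }s. \tag{6}
$$
Fix rational $u,u'\in U$ with all these properties.

By Lemma 4.1(3) and (5), $P(t,0,\theta^*)\in\mathcal A\setminus B$ for small $t$, and $F(Y(t,\theta^*))\to f^*$. By (5) and (6), each $s$ outside a finite set satisfies $P(t,s,\theta^*)\notin\mathcal A\cup B$ for all sufficiently small $t$. The infimum of the positive $s$ with this property therefore tends to zero with $t$, and the same holds on the negative side. By (S1), there are subanalytic functions $s^-(t)<0<s^+(t)$, tending to zero, with $P(t,s^\pm(t),\theta^*)\notin\mathcal A\cup B$.

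By (S3), for some $N$ the three points $P(t,0,\theta^*)$ and $P(t,s^\pm(t),\theta^*)$ are at distance at least $t^{N-1}$ from $B$. The map $P$ is uniformly Lipschitz in $\theta$. Hence, for small $t$ and $\|w\|\le1$,
$$
P(t,0,\theta^*+t^Nw)\in\mathcal A\setminus B,\qquad P(t,s^\pm(t),\theta^*+t^Nw)\notin\mathcal A\cup B. \tag{7}
$$

Define
$$
Z(t,w)=\{s\in[s^-(t),s^+(t)]:\ P(t,s,\theta^*+t^Nw)\in B\}.
$$
By (5), the set $\{(w,t,s):s\in Z(t,w)\}$ is thin. Take a cell decomposition, in the order $(w,t,s)$, compatible with this set and with $\{\|w\|<1\}$ and $\{t>0\}$. Some open cell of the $(w,t)$-space adjacent to $t=0$ contains $W\times(0,t_0]$, where $W$ is a closed ball inside the unit ball. Over this cell, $Z(t,w)$ consists of the values of finitely many continuous functions $\zeta_1<\dots<\zeta_m$. Reduce $t_0$ so that (7) holds and $s^\pm$ are continuous on $(0,t_0]$.

The graphs of the $\zeta_j$ divide the region $s^-(t)\le s\le s^+(t)$ into connected bands. On each band $P$ avoids $B$, so it stays either in $\mathcal A$ or outside $\mathcal A$. By (7), some $\zeta_j$ has a band in $\mathcal A$ just below it and a band outside $\mathcal A$ just above it. Call it $\zeta^+$. Similarly, some $\zeta_j$ has the reverse arrangement. Call it $\zeta^-$. Item 1 follows because $Z(t,w)$ involves only the coordinates of $w$ in $I$, and $s^\pm(t)\to0$.

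For $\eta>0$, consider the compact set of triples with
$$
\eta\le t\le t_0,\qquad w\in W,\qquad s\in[s^-(t),s^+(t)],\qquad \operatorname{dist}(s,Z(t,w))\ge\eta .
$$
The minimum of $\operatorname{dist}(P,B)$ on this set is a positive subanalytic function of $\eta$. By (S3), it is at least $\eta^\nu$ for some $\nu$ and all small $\eta$. Likewise, after increasing $\nu$, the elements of $Z(t,w)\cup\{s^\pm(t)\}$ are at least $2t^\nu$ apart for all $w\in W$ and small $t$. Reduce $t_0$ accordingly.

Under the hypotheses of item 2, the number $s$ then lies in a band adjacent to $\zeta^\pm$, at distance at least $\eta$ from $Z(t,w)$. The open ball of radius $\eta^\nu$ around $P$ avoids $B$, which gives (4). ∎

### 4.4 Analytic equations from walls

By (S4), there are an integer $q$ and a rational interior point $w_0$ of $W$ such that both functions
$$
G^\pm(\sigma,y):=\zeta^\pm(\sigma^q,w_0+y)=\sum_{j\ge0,\ \alpha\in\mathbb N^d}g^\pm_{j,\alpha}\,\sigma^jy^\alpha
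$$
extend analytically to a neighborhood of $(0,0)$. Lemma 4.5(1) gives $G^\pm(0,\cdot)=0$.

Set $\kappa=qN$. Substituting $y=(\theta-\theta^*)/\sigma^\kappa$ and collecting the powers of $\sigma$ leads to
$$
c_l^\pm(\theta):=\sum_{\alpha\in\mathbb N^d}g^\pm_{l+\kappa|\alpha|,\,\alpha}\,(\theta-\theta^*)^\alpha,\qquad l\in\mathbb Z, \tag{8}
$$
with the convention $g^\pm_{j,\alpha}=0$ for $j<0$. Since $|g^\pm_{j,\alpha}|\le A^{1+j+|\alpha|}$ for some $A$, these series converge near $\theta^*$. They depend only on the coordinates in $I$, and $c_l^\pm(\theta^*)=g^\pm_{l,0}$. In particular,
$$
c_l^\pm(\theta^*)=0\quad\text{for all }l\le0. \tag{9}
$$

The next lemma shows that these equations carry information about $\theta^*$. If they did not, the two walls could be moved in the same direction, which is impossible for nested sublevel sets.

**Lemma 4.6.** *At least one of the germs $c_l^\pm$ with $l\le0$ is not identically zero.*

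*Proof.* Suppose otherwise. Then $g^\pm_{j,\alpha}=0$ whenever $j\le\kappa|\alpha|$, so $\nabla_yG^\pm(\sigma,0)=O(\sigma^{\kappa+1})$. Fix $\sigma>0$ small enough that both functions
$$
\omega^\pm(b):=\sigma^\kappa b+G^\pm(\sigma,bv)
$$
have a positive derivative at $b=0$. Set $t=\sigma^q$ and $\bar\theta=\theta^*+\sigma^\kappa w_0$, and define
$$
\chi(\omega)=F\big(X(t,\bar\theta+\omega v)\big),\qquad\lambda_b=F\big(Y(t,\bar\theta+\sigma^\kappa bv)\big).
$$
Apply (4) with $w=w_0+bv$, $s=\omega-\sigma^\kappa b$ and $\eta=|\omega-\omega^\pm(b)|$. For small $b$ and $0<|\omega-\omega^\pm(b)|\le t^\nu$, it reads
$$
\chi(\omega)<\lambda_b\iff\pm\big(\omega-\omega^\pm(b)\big)<0 .
$$
Take a small $b>0$ such that $0<\omega^\pm(b)-\omega^\pm(0)<t^\nu$ for both signs. Any $\omega\in(\omega^+(0),\omega^+(b))$ satisfies $\lambda_0\le\chi(\omega)<\lambda_b$. Any $\omega\in(\omega^-(0),\omega^-(b))$ satisfies $\lambda_b\le\chi(\omega)<\lambda_0$. These conclusions are contradictory. ∎

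Although (8) involves the unknown vector $\theta^*$, the germs $c_l^\pm$ can be evaluated by bisection and extrapolation.

**Lemma 4.7.** *Suppose that $\Phi$ is accessible at $z^*$. Fix a sign, omit it from the notation, and let $J=q\nu+1$. After the seeds $c_1(\theta^*),\dots,c_J(\theta^*)$ are appended to $z^*$, every germ $c_l$ is accessible.*

*Proof.* Fix $l$ and an integer $Q>\max\{|l|,q\}$, and let $L=(\kappa+1)Q+1$. Consider an input within $r$ of the enlarged vector $z^*$, with $r$ small. Write $e=\theta-\theta^*$ and $\sigma=r^{1/(\kappa+J+1)}$. For $m=1,\dots,L$, set
$$
\sigma_m=m\sigma,\qquad t_m=\sigma_m^q,\qquad\theta^{(m)}=\theta+\sigma_m^\kappa w_0,\qquad y_m=e/\sigma_m^\kappa .
$$
The routine can compute $\sigma_m$, $t_m$ and $\theta^{(m)}$. Moreover, $\theta^{(m)}=\theta^*+t_m^N(w_0+y_m)$ and $\|y_m\|\le\sigma^{J+1}$. The wall on the curve $s\mapsto P(t_m,s,\theta^{(m)})$ is therefore located at
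$$
D_m:=G(\sigma_m,y_m)=\sum_{j=1}^Jc_j(\theta^*)\,\sigma_m^j+O(\sigma^{J+1}).
$$

*Bracketing.* Evaluate the last sum with the approximate seeds, and take the interval of radius $\sigma^J$ around the result. This interval contains $D_m$. All its points are $O(\sigma)$, and they lie within $2\sigma^J\le t_m^\nu$ of $D_m$.

*Bisection.* Let $\eta=\sigma^Q\le t_m$. For $s$ in the interval, the arguments of $\Phi$ in $P(t_m,s,\theta^{(m)})$ are within $O(\sigma)$ of $\theta$. Use Lemma 4.3(2) once to replace $\Phi$ by a polynomial with error $O(\sigma^{Q\nu+1})$ on the ball of radius $\sigma^{1/2}$ around $\theta$. This gives a polynomial curve $x(s)$ and a point $y$ such that $(x(s),y)$ is at distance less than $\eta^\nu$ from $P(t_m,s,\theta^{(m)})$ throughout the interval.

Run a bisection with $M=Q$. Take $s_{\rm in}$ to be the lower endpoint for the sign $+$, and the upper endpoint for the sign $-$. By (4), the test identifies the correct side of $D_m$ whenever $|s-D_m|\ge\eta$. The lower endpoint thus stays at most $D_m+\eta$, and the upper endpoint stays at least $D_m-\eta$. The final interval has length at most $r^Q\le\eta$, so the result $\tilde D_m$ satisfies $|\tilde D_m-D_m|\le2\eta$.

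*Extrapolation.* Truncating the series of $G$ gives
$$
\tilde D_m=\sum_{j+|\alpha|<Q}g_{j,\alpha}\,(m\sigma)^{j-\kappa|\alpha|}e^\alpha+O(\sigma^Q).
$$
The exponents $j-\kappa|\alpha|$ lie among the $L$ integers of $[-\kappa Q,Q]$. A Vandermonde system provides rational weights $\lambda_1,\dots,\lambda_L$ such that, for each such integer $l'$, the sum $\sum_m\lambda_mm^{l'}$ equals $1$ if $l'=l$ and $0$ otherwise. Hence
$$
\sigma^{-l}\sum_{m=1}^L\lambda_m\tilde D_m=\sum_{(\kappa+1)|\alpha|<Q-l}g_{l+\kappa|\alpha|,\alpha}\,e^\alpha+O(\sigma^{Q-l})=c_l(\theta)+O(\sigma^{Q-l}).
$$
The last equality holds because $\|e\|\le\sigma^{\kappa+1}$, so the omitted tail of (8) is $O(\sigma^{Q-l})$.

The left-hand side is computed by a routine. Since $Q$ is arbitrary and $\sigma$ is a power of $r$ that does not depend on $Q$, the germ $c_l$ is accessible. ∎

Repeating the construction determines $\theta^*$ together with all the seeds introduced along the way.

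**Proposition 4.8.** *There exist a finite vector of seeds $\xi^*$, a routine $R$ and $\bar r>0$ such that, with $z^*=(\theta^*,\xi^*)$,*
$$
\|z-z^*\|\le r\le\bar r\quad\Longrightarrow\quad\|R(z,r)-z^*\|\le r^2 .
$$

*Proof.* The proof constructs decreasing sets $I\subseteq I_0$, reductions $\Phi$ to $I$, and lists of seeds, with two properties: $\Phi$ is accessible, and each seed is the value at $\theta^*$ of an accessible germ.

Start with $I=I_0$ and no seeds. The map that replaces $\theta_i$ by $\theta_i^*$ for $i\notin I_0$ is a reduction, and it is accessible by Lemma 4.1(1).

Suppose that $I\ne\emptyset$. By (9) and Lemma 4.6, for one of the two signs some germ $c_l$ vanishes at $\theta^*$ and is not identically zero. Append the seeds of Lemma 4.7 for this sign. That lemma shows that $c_l$ is accessible and that the new seeds are values of accessible germs.

Let $m\ge1$ be the order of vanishing of $c_l$ at $\theta^*$. Some partial derivative $h$ of $c_l$ of order $m-1$ satisfies $h(\theta^*)=0$ and $\partial_jh(\theta^*)\ne0$ for an index $j$. Since $h$ depends only on the coordinates in $I$, one has $j\in I$.

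Let $\pi$ be the map of Lemma 4.3(4). It fixes $\theta^*$ and replaces $\theta_j$ by an analytic function of the coordinates in $I\setminus\{j\}$. Hence $\Phi\circ\pi$ is a reduction to $I\setminus\{j\}$, and it is accessible by Lemma 4.3.

After $|I_0|$ steps, $I$ is empty, so the constant map $\Phi\equiv\theta^*$ is accessible. If a seed equals $h(\theta^*)$ with $h$ accessible, then the constant germ $h\circ\Phi\equiv h(\theta^*)$ is accessible too. Some routine therefore returns $z^*+O(r^3)$, and this error is at most $r^2$ for small $r$. ∎

### 4.5 Convergence analysis

The main result can now be stated. Condition (3) is no longer assumed.

**Theorem 4.9.** *Let Assumption 1 hold. There exist $C>0$ and $\beta\in(0,1)$ such that the incumbents of Algorithm 1 satisfy*
$$
f(x^k)\le f^*+C\beta^k\qquad\text{for all }k\in\mathbb N .
$$
*In particular, the algorithm finds a feasible point with value at most $f^*+\varepsilon$ in $O(\log(1/\varepsilon))$ evaluations and comparisons.*

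*Proof.* By (2), $f(x^k)\le F(y^j)$ for all $j<k$. The thread $T_\ell$ receives at least $\lfloor k/2^{\ell+1}\rfloor$ of the first $k$ search steps, and $F$ is bounded. It therefore suffices to find one thread and $c>0$ such that, for all large $m$, one of the first $m$ points of this thread satisfies $F\le f^*+e^{-cm}$.

If (3) fails, then $\{F\le f^*\}$ contains a rational point. A thread whose routine $E$ always returns this point has the required property.

Suppose that (3) holds. Take $R$, $z^*$ and $\bar r$ from Proposition 4.8, fix a rational $\bar u\in U$, and define
$$
E(z,r)=\gamma_\theta(t)+t^K\bar u,\qquad t=r^{1/(K+1)},\qquad z=(\theta,\xi).
$$
If $\|z-z^*\|\le r$, then $E(z,r)=\gamma_{\theta^*}(t)+t^K(\bar u+O(t))$. After reducing $\bar r$, Lemma 4.1(3) gives
$$
F(E(z,r))\le f^*+r^{\mu/(K+1)}\qquad\text{whenever }\|z-z^*\|\le r\le\bar r. \tag{10}
$$

Choose a rational $r_0\in(0,\min\{\bar r,1/2\}]$ and a rational $z^0$ within $r_0$ of $z^*$. In the resulting thread, Proposition 4.8 gives $\|z^j-z^*\|\le r_j=r_0^{2^j}$ for every $j$. Stage $j$ uses at most $C_12^j$ evaluations for some constant $C_1$, so the earlier stages use fewer than $C_12^j$ in total.

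For $m>C_1$, let $j$ be the largest integer with $C_12^j<m$. Then $E(z^j,r_j)$ is among the first $m$ points of the thread, and $2^j\ge m/(2C_1)$. By (10),
$$
F(E(z^j,r_j))\le f^*+r_0^{\,\mu m/(2C_1(K+1))},
$$
as required. ∎

The iterates also approach the solution set linearly, whatever the scale on which the objective is reported.

**Corollary 4.10.** *Let Assumption 1 hold, and suppose that $f_\Omega$ is lower semicontinuous with minimum value $f^*$. Let $X^*$ be its set of minimizers. There exist $C'>0$ and $\beta'\in(0,1)$ such that*
$$
\operatorname{dist}(x^k,X^*)\le C'(\beta')^k\qquad\text{for all }k\in\mathbb N .
$$
*The same bound holds if the finite blackbox values are transformed by any strictly increasing function.*

*Proof.* The function
$$
\varepsilon\mapsto\sup\big\{\operatorname{dist}(x,X^*):\ f_\Omega(x)\le\min\{f^*+\varepsilon,f(x^0)\}\big\}
$$
is bounded and subanalytic. It tends to zero with $\varepsilon$ by compactness and lower semicontinuity. By (S3), it is $O(\varepsilon^b)$ for some $b>0$, and Theorem 4.9 gives the bound. A strictly increasing transformation changes no comparison, and hence no iterate. ∎

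## 5 Discussion

Theorem 4.9 and Proposition 2.2 determine the attainable type of convergence for subanalytic problems under the extreme barrier. A linear rate is always attainable from comparisons, and function values cannot in general improve on it. Discontinuities, degenerate solutions and hidden cusps affect only the constants. ADS transfers this rate to its incumbents because it evaluates search points anywhere and keeps every improvement.

The result is asymptotic and assumes exact comparisons and arithmetic. The rate comes from the search step, and nothing is claimed for the poll step alone. Proposition 2.2 shows that the constants must depend on the problem, but the enumeration of threads makes them far too large for practical use, and no computational results are reported. For a problem of known type, such as the cusp of Section 3, a single thread can be used without the enumeration.

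Future work includes bounding the cost of the routine in Proposition 4.8 by geometric invariants of the solution, and inferring its discrete parameters from the visited points. It also remains open whether a linear rate is attainable when each trial point may be compared only with the incumbent.
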